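\documentclass{amsart}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\norm}[1]{\|#1\|}
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\DOM}{\mathscr D}
\newcommand{\one}{\mathbf 1}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title[Unique continuation at discrete times]{Observability for non-autonomous Schr\"odinger equations: unique continuation at discrete times}
\author{Claude}
\date{Autonomous unpublished manuscript}

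\begin{abstract}
We study the Dirichlet Schr\"odinger equation on a connected Riemannian manifold when the solution is observed on an open set at isolated instants. We prove that if the potential is bounded and of Gevrey class $2$ in time, then every infinite set of instants in a compact interval determines the solution. Earlier results for such potentials require a whole interval of times. Finitely many instants do not suffice in general, and known examples show that the index $2$ cannot be increased. For real time independent potentials we also obtain a M\"untz type condition on the instants and, on bounded smooth domains, a quantitative estimate. We give applications to approximate control by impulses and, under a high frequency Hautus condition and a compactness assumption, to exact observability from measurable sets of times.
\end{abstract}

\maketitle

\section{Introduction}

The first question to ask about an observed system
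\begin{equation}\label{eq:AC}\tag{A,C}
x'(t)+A(t)x(t)=0,\qquad y(t)=C(t)x(t),\qquad t\in[0,\tau],
\end{equation}
is whether the output $y$ determines the state. The second is whether it does so in a stable way. If $A$ and $C$ are constant, $A$ is skew-adjoint and $C$ is admissible, then stable determination in some time is equivalent to the Hautus test
\[
\norm{x}^2\le m^2\norm{Cx}^2+M^2\norm{(i\xi+A)x}^2,\qquad \xi\in\RR,\ x\in\DOM(A),
\]
see \cite{BZw,Mi}. Haak, Hoang and Ouhabaz \cite{HHO} averaged this test in time in order to treat \eqref{eq:AC}. They deduce exact observability when $\tau$ is large and the operators vary little. One of their two main examples is the Schr\"odinger equation
\begin{equation}\label{eq:S}\tag{S}
u'(t)=i\Delta u(t)+iV(t)u(t)\quad\text{in }L^2(\Omega),
\end{equation}
where $\Delta$ is the Dirichlet Laplacian. Their method does not reach short times, potentials of large variation, or general sensors that move or are switched on and off. In these situations one has to return to the first question.

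For observation on a non-empty open set $\omega\subset\Omega$ the following is known. If $V$ does not depend on $t$, a solution which vanishes on $\omega$ during an interval of time is zero (Masuda \cite{Mas}). Since $u$ is then the boundary value of a holomorphic function of time, a set of times of positive measure is enough, see \cite{He,HST,BZ1,BZ2}. For potentials which are analytic in $t$, uniqueness from an interval follows from the theorems of Tataru \cite{Ta}, Robbiano and Zuily \cite{RZ} and H\"ormander \cite{Ho}. Filippas, Laurent and L\'eautaud \cite{FLL1} lowered the time regularity to the Gevrey class $2$. They have recently shown that uniqueness from an interval fails in every larger Gevrey class \cite{FLL2}. There are also results on $\RR^d$ which use two instants only, see \cite{EKPV,WWZ} and the references therein. They need information on the solution near spatial infinity.

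The purpose of this paper is to show that the observation need not have any duration. Let $\Omega$ be a connected smooth Riemannian manifold, for example an arbitrary domain of $\RR^d$. Let $V$ be complex valued and of Gevrey class $2$ on $[0,\tau]$ with values in $L^\infty(\Omega)$. Our main result (Theorem~\ref{thm:main} and Corollary~\ref{cor:main}) is that every $L^2$ solution of \eqref{eq:S} satisfies
\begin{equation}\label{eq:intro}
u(t)=0\text{ on }\omega\text{ for infinitely many }t\in[0,\tau]\quad\Longrightarrow\quad u=0 .
\end{equation}
There is no condition on the size of $V$, on the geometry of $\omega$ or on the position of the instants. The Gevrey regularity is needed only at one accumulation point of the instants. It follows that a non-zero solution has full support at all but countably many times. To our knowledge \eqref{eq:intro} is new even for $V=0$. The statement is optimal in two respects. ``Infinitely many'' cannot be replaced by any finite number (Theorem~\ref{thm:muntz}), and by \cite{FLL2} the index $2$ cannot be increased.

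We obtain more precise results for real potentials that do not depend on time. Distinct instants $t_j\in\RR$ determine the solution as soon as
\[
\sum_j\frac1{1+t_j^2}=\infty .
\]
This condition is also necessary for the free equation on $\RR^d$ when $\omega$ is bounded. On a bounded smooth domain, a solution of frequency $\Lambda$ is recovered from any $C_0\Lambda$ distinct instants of $[0,1]$, with an explicit constant (Theorem~\ref{thm:quant}). In the last section we apply \eqref{eq:intro} to moving sensors and impulse controls. We also show that, when $\Delta$ has compact resolvent, a high frequency Hautus test implies exact observability from every set of times of positive measure, for all potentials of Gevrey class $2$.

Finally, we describe the method. As in \cite{Mas} we pass to complex time, where a hole in the support of $u(t)$ produces Gaussian decay. In Section~\ref{sec:support} we prove that for holomorphic potentials the rate of this decay is \emph{exactly} the one dictated by the distance to the support. A Gevrey potential is then compared with a holomorphic one obtained from its Borel transform. The comparison is accurate only slightly beyond the Gaussian rate, which is why the exact rate is needed. Infinitely many holes, together with a theorem of Ahlfors and Heins, force a decay that is slightly too fast.

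\section{Preliminary results}\label{sec:prelim}

Throughout, $\Omega$ is a connected smooth Riemannian manifold without boundary, not necessarily complete. We denote the Riemannian distance by $\dist$, with $\dist(x,\emptyset)=\infty$. We put $H=L^2(\Omega)$, with norm $\norm{\cdot}$, and write $\norm{\cdot}_B$ for the norm of $L^2(B)$. The operator $\Delta\le0$ is the self-adjoint Laplacian with form domain $H^1_0(\Omega)$. Its domain $\DOM$ embeds continuously in $H^2_{\rm loc}(\Omega)$. The set $\omega\subset\Omega$ is open and non-empty.

The potential $V\in L^\infty((0,\tau)\times\Omega)$ may be complex valued. Solutions of \eqref{eq:S} are mild solutions in $C([0,\tau];H)$. They satisfy $\norm{u(t)}\le e^{\norm V_\infty|t-s|}\norm{u(s)}$ for all $s$ and $t$, so a solution which is zero at one instant is zero.

\begin{definition}
We say that $V$ is of \emph{Gevrey class $s$} if $V\in C^\infty([0,\tau];L^\infty(\Omega))$ and there are $C,L>0$ with $\norm{V^{(n)}(t)}_\infty\le CL^n n!^s$ for all $n$ and $t$. We say that $V$ is \emph{Gevrey $2$ at $t_*\in[0,\tau]$} if there are $V_l\in L^\infty(\Omega)$ and $C,L>0$ such that
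\begin{equation}\label{eq:G}
\Bigl\|V(t)-\sum_{l<n}V_l\,(t-t_*)^l\Bigr\|_\infty\le CL^n\,n!\,|t-t_*|^n
\end{equation}
for all $n\ge0$ and almost all $t\in[0,\tau]$.
\end{definition}

By Taylor's formula, a potential of Gevrey class $2$ is Gevrey $2$ at every point. Comparing \eqref{eq:G} for $n$ and $n+1$ and letting $t\to t_*$ gives $\norm{V_n}_\infty\le CL^nn!$.

We write $\Pi_a=\{w\in\CC:\Re w>a\}$. A \emph{holomorphic potential} is a holomorphic map $q:\Pi_0\to L^\infty(\Omega)$ which is bounded on bounded sets. Real time corresponds to the imaginary axis.

\begin{lemma}\label{lem:evol}
Let $q$ be a holomorphic potential and $f\in H$. There is a unique holomorphic function $U:\Pi_0\to\DOM$ such that $U'=(\Delta+q)U$ and $U(z)\to f$ as $z\to0$. We write $U(z)=T_q(z)f$. If $q$ is a polynomial, then $U$ extends continuously to $\overline{\Pi_0}$ with values in $H$, and $t\mapsto U(it)$ solves \eqref{eq:S} with $V(t)=q(it)$.
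\end{lemma}

\begin{proof}
We solve
\[
U(z)=e^{z\Delta}f+z\int_0^1e^{(1-\theta)z\Delta}q(\theta z)U(\theta z)\,d\theta
\]
by iteration. The iterates are holomorphic with values in $H$. If $q$ is a polynomial they are continuous on $\overline{\Pi_0}$. On a half-disc centred at $0$ where $\norm{q}_\infty\le Q$, the $n$-th increment is bounded by $(Q|z|)^n\norm f/n!$. Hence the iterates converge uniformly on bounded sets.

For $\varphi\in\DOM$, differentiation along the ray through $z$ gives $\langle U',\varphi\rangle=\langle U,\Delta\varphi\rangle+\langle qU,\varphi\rangle$. Thus $U(z)\in\DOM$, and $\Delta U=U'-qU$ is holomorphic. Uniqueness holds on each ray separately, by Gronwall's lemma. For $z=it$ the integral equation is Duhamel's formula for \eqref{eq:S}.
\end{proof}

The next lemma is the Davies--Gaffney estimate in complex time (compare \cite{Da,CS}), together with a perturbation bound.

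\begin{lemma}\label{lem:DG}
Let $z\in\Pi_0$. Let $q,\tilde q$ be holomorphic potentials which, on the segment $(0,z]$, are bounded by $Q$ and differ by at most $\eta$. Suppose that $f\in H$ vanishes outside a closed set $K$ and that $\dist(B,K)\ge\ell$, where $0\le\ell<\infty$. Then
\begin{align}
\norm{T_q(z)f}_B&\le e^{Q|z|}\,e^{-\frac{\ell^2}4\Re\frac1z}\,\norm f,\label{eq:DG1}\\
\norm{T_q(z)f-T_{\tilde q}(z)f}_B&\le \eta|z|\,e^{Q|z|}\,e^{-\frac{\ell^2}4\Re\frac1z}\,\norm f.\label{eq:DG2}
\end{align}
\end{lemma}

\begin{proof}
Put $a=\frac\ell2\Re\frac1z$ and $\phi=a\min(\dist(\cdot,K),\ell)$. For $v\in\DOM$,
\[
\Re\bigl(z\langle\Delta v,e^{2\phi}v\rangle\bigr)\le-\Re z\,\norm{e^\phi\nabla v}^2+2a|z|\,\norm{e^\phi\nabla v}\norm{e^\phi v}\le\frac{a^2|z|^2}{\Re z}\norm{e^\phi v}^2=\frac{a\ell}2\norm{e^\phi v}^2 .
\]
Therefore $y(\theta)=T_q(\theta z)f$ satisfies $\norm{e^\phi y(\theta)}\le e^{\theta(a\ell/2+Q|z|)}\norm f$ on $[0,1]$. The difference $v(\theta)=y(\theta)-T_{\tilde q}(\theta z)f$ solves $v'=z(\Delta+\tilde q)v+z(q-\tilde q)y$ with $v(0)=0$. The same inequality then gives $\norm{e^\phi v(1)}\le\eta|z|e^{a\ell/2+Q|z|}\norm f$. Since $\phi=a\ell$ on $B$, both estimates follow.
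\end{proof}

We shall use two classical facts, see \cite[Chapters 6 and 7]{Bo}. The first is a Phragm\'en--Lindel\"of principle. The second is the theorem of Ahlfors and Heins \cite{AH}.

\begin{theorem}\label{thm:AH}
Let $F\not\equiv0$ be a bounded holomorphic function on $\Pi_a$.
\begin{enumerate}
\item[a)] If $\alpha\ge0$ and $F(w)=O(e^{-\alpha w})$ as $w\to+\infty$ along the real axis, then $|F(w)|\le\norm F_\infty e^{-\alpha(\Re w-a)}$ on $\Pi_a$.
\item[b)] There is $\alpha_0\in[0,\infty)$ such that $|F(w)|\le\norm F_\infty e^{-\alpha_0(\Re w-a)}$ on $\Pi_a$ and
\[
\lim_{R\to\infty}R^{-1}\log|F(a+Re^{i\theta})|=-\alpha_0\cos\theta\quad\text{for almost every }\theta\in(-\tfrac\pi2,\tfrac\pi2).
\]
\end{enumerate}
\end{theorem}

Assertion a) and the maximum principle extend to Hilbert space valued functions by pairing with unit vectors. We also need a division estimate which goes back to Malgrange \cite{Mal}.

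\begin{lemma}\label{lem:div}
Let $P$ be a polynomial of degree $2$ and let $\varphi$ be holomorphic near $\{|w-w_0|\le\rho\}$. Then
\[
\bigl(|P(w_0)|+\rho|P'(w_0)|\bigr)\,|\varphi(w_0)|\le\frac3{2\pi}\int_0^{2\pi}|(P\varphi)(w_0+\rho e^{i\theta})|\,d\theta .
\]
\end{lemma}

\begin{proof}
We may take $w_0=0$, $\rho=1$ and $P=(w-w_1)(w-w_2)$. Replace each factor with $|w_l|<1$ by $1-\overline{w_l}w$. The new polynomial $\tilde P$ has the same modulus as $P$ on the unit circle, and
\[
|\tilde P(0)|=\max(1,|w_1|)\max(1,|w_2|)\ge\tfrac13\bigl(|P(0)|+|P'(0)|\bigr).
\]
Now apply the mean value property to $\tilde P\varphi$.
\end{proof}

\section{Gaussian decay and the support of the initial state}\label{sec:support}

In this section $q$ is a holomorphic potential and $f\in H\setminus\{0\}$. We put $W(w)=T_q(1/w)f$. This function is bounded on $\Pi_1$ and satisfies
\begin{equation}\label{eq:W}
\Delta W+w^2\partial_wW+q(1/w)W=0 .
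\end{equation}
For $x\in\Omega$, let $\mu(x)\in[0,\infty]$ be the supremum of the real numbers $\alpha$ such that
\[
\sup_{w\in\Pi_1}e^{\alpha\Re w}\norm{W(w)}_B<\infty\quad\text{for some neighbourhood $B$ of $x$}.
\]
By its definition, $\mu$ is lower semicontinuous.

\begin{theorem}\label{thm:support}
For every $x\in\Omega$ we have $\mu(x)=\frac14\dist(x,\supp f)^2$.
\end{theorem}

For $q=0$ and $f\ge0$ this is a form of Varadhan's formula \cite{Va}. The point here is that cancellations cannot improve the rate. When $q$ is constant, the statement corresponds, by transmutation, to Tataru's sharp uniqueness theorem for the wave equation \cite{Ta}. The principle that analyticity in one variable replaces pseudoconvexity is also taken from \cite{Ta,RZ,Ho}. We implement it by a maximum principle in the variable $w$.

\begin{proposition}\label{prop:touch}
Let $\psi$ be real and smooth near $x_0$. If $\psi\le\mu$ near $x_0$ and $\psi(x_0)=\mu(x_0)$, then $|\nabla\psi(x_0)|^2\le\psi(x_0)$.
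\end{proposition}

\begin{proof}
We work in a chart around $x_0$. In this proof, norms are taken with respect to the Lebesgue measure of the chart, and $\partial$ denotes the coordinate gradient. Subtracting $|x-x_0|^2$ from $\psi$, we may assume that $\psi+|x-x_0|^2\le\mu$. Put $a=|\nabla\psi|^2-\psi$ and suppose that $a_0:=a(x_0)>0$.

Let $\chi\in C_c^\infty$ be equal to $1$ near $x_0$, with support so small that $|a-a_0|\le a_0/12$ on it. By \eqref{eq:W}, the function $Y(w)=\chi e^{w\psi}W(w)$ satisfies
\begin{equation}\label{eq:Y}
\Delta Y-2w\nabla\psi\cdot\nabla Y+w^2aY+w^2\partial_wY+(q-w\Delta\psi)Y=F:=e^{w\psi}[\Delta,\chi]W .
\end{equation}
We show that $Y(\lambda)$ decays exponentially as $\lambda\to+\infty$. Let $D=\{|w-\lambda|\le\lambda/2\}$, and put
\[
\norm v_\lambda^2=\lambda^2\norm v^2+\norm{\partial v}^2 .
\]

\emph{Step 1: a priori bounds.} Let $\alpha<\mu(x)$. Cauchy's estimate for $\partial_wW$, equation \eqref{eq:W} and interior elliptic regularity show that the $H^2$ norm of $W(w)$ on some neighbourhood of $x$ is $O(|w|^2e^{-\alpha\Re w})$ on $\Pi_3$. We have $\mu\ge\psi$ on $\supp\chi$, while $\mu-\psi$ has a positive lower bound on $\supp\nabla\chi$. We cover these two compact sets by finitely many such neighbourhoods. This gives a $\kappa>0$ such that, for every $\eta>0$ and all large $\lambda$,
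\begin{equation}\label{eq:apriori}
\sup_D\norm{Y}_\lambda\le C_\eta e^{\eta\lambda},\qquad \sup_D\norm F\le Ce^{-\kappa\lambda}.
\end{equation}

\emph{Step 2: a maximum point.} Let $0<\varepsilon\le\min(1,a_0/6)$, to be fixed below. Let $w_0$ be a point at which $\norm{Y(w)}_\lambda\, e^{-\varepsilon|w-\lambda|^2/\lambda}$ attains its maximum on $D$. If $|w_0-\lambda|\ge\lambda/4$, then \eqref{eq:apriori} with $\eta=\varepsilon/32$ gives
\begin{equation}\label{eq:case1}
\norm{Y(\lambda)}_\lambda\le C_\eta e^{-\varepsilon\lambda/32}.
\end{equation}
Assume from now on that $|w_0-\lambda|<\lambda/4$. Put
\[
N=\norm{Y(w_0)}_\lambda,\qquad \rho=\sqrt{\lambda/\varepsilon},\qquad b=2\varepsilon\,\overline{(w_0-\lambda)}/\lambda,\qquad Z(w)=e^{-b(w-w_0)}Y(w).
\]
Then $\norm{Y(\lambda)}_\lambda\le N$ and $|b|\le\varepsilon/2$. We take $\lambda$ so large that $2\rho\le\lambda/4$ and $\rho\le\kappa\lambda/2$. The constants in the rest of Steps 2 and 3 do not depend on $\varepsilon$ or $\lambda$.

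Expanding $|w-\lambda|^2$ around $w_0$ and using maximality, we obtain
\begin{equation}\label{eq:Zbound}
\norm{Z(w)}_\lambda\le Ne^{\varepsilon|w-w_0|^2/\lambda}\le e^4N\qquad(|w-w_0|\le2\rho).
\end{equation}
By Cauchy's estimate, $\norm{w^2\partial_wZ}\le C\lambda N/\rho\le C\sqrt\lambda\,N$ on the circle $\Gamma=\{|w-w_0|=\rho\}$. Let
\[
\mathcal L(w)=\Delta-2w\nabla\psi\cdot\nabla+w^2(a+b).
\]
Equation \eqref{eq:Y} reads $\mathcal LZ=e^{-b(w-w_0)}F-w^2\partial_wZ-(q-w\Delta\psi)Z$. Hence, on $\Gamma$,
\begin{equation}\label{eq:LZ}
\norm{\mathcal LZ}\le C\bigl(\sqrt\lambda\,N+e^{-\kappa\lambda/2}\bigr),\qquad
\norm{\partial^2Z}\le C\bigl(\lambda N+e^{-\kappa\lambda/2}\bigr).
\end{equation}
The second bound follows from the first, from \eqref{eq:Zbound} and from elliptic regularity for functions supported in $\supp\chi$.

\emph{Step 3: freezing the coefficients.} Take a partition of unity $\sum_\nu\chi_\nu^2=1$ by real functions whose supports have bounded overlap and diameter $O(\lambda^{-1/2})$, and such that $|\partial\chi_\nu|\le C\sqrt\lambda$ and $|\partial^2\chi_\nu|\le C\lambda$. Only those $\nu$ for which there is a point $x_\nu\in\supp\chi_\nu\cap\supp\chi$ matter. Let $\mathcal L_\nu(w)$ be the constant coefficient operator with symbol
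\[
P_\nu(w,\xi)=-\sum_{k,l}g^{kl}(x_\nu)\xi_k\xi_l-2iw\,\xi\bigl(\nabla\psi(x_\nu)\bigr)+w^2\bigl(a(x_\nu)+b\bigr),
\]
where $(g^{kl})$ is the inverse metric. On $\supp\chi_\nu$ we have the pointwise bound
\[
|\mathcal L_\nu(\chi_\nu Z)|\le|\mathcal LZ|+C\lambda^{-1/2}|\partial^2Z|+C\sqrt\lambda\,\bigl(|\partial Z|+\lambda|Z|\bigr).
\]
Together with \eqref{eq:Zbound} and \eqref{eq:LZ}, this gives
\begin{equation}\label{eq:frozen}
\sum_\nu\norm{\mathcal L_\nu(\chi_\nu Z)}^2\le C\bigl(\sqrt\lambda\,N+e^{-\kappa\lambda/2}\bigr)^2\quad\text{on }\Gamma .
\end{equation}
Since $\xi$ is real and $|a(x_\nu)+b-a_0|\le a_0/6$,
\[
|\partial_wP_\nu(w_0,\xi)|\ge2\Re\bigl((a(x_\nu)+b)w_0\bigr)\ge2a_0\bigl(\tfrac34-\tfrac16\cdot\tfrac54\bigr)\lambda\ge a_0\lambda .
\]
Moreover $|P_\nu(w_0,\xi)|\ge C^{-1}|\xi|^2-C\lambda^2$. As $\rho\le\lambda$, it follows that
\[
\rho\,(\lambda+|\xi|)\le C\bigl(|P_\nu(w_0,\xi)|+\rho|\partial_wP_\nu(w_0,\xi)|\bigr).
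\]
For each $\xi$ we apply Lemma~\ref{lem:div} to $P_\nu(\cdot,\xi)$ and to the spatial Fourier transform of $\chi_\nu Z(w)$ at $\xi$. The Cauchy--Schwarz inequality and Plancherel's theorem yield
\[
\rho^2\norm{\chi_\nu Z(w_0)}_\lambda^2\le C\int_0^{2\pi}\bigl\|\bigl(\mathcal L_\nu(\chi_\nu Z)\bigr)(w_0+\rho e^{i\theta})\bigr\|^2d\theta .
\]
Because $\sum_\nu\chi_\nu\partial\chi_\nu=0$, we have $N^2\le\sum_\nu\norm{\chi_\nu Z(w_0)}_\lambda^2$. Summing over $\nu$ and using \eqref{eq:frozen}, we arrive at
\[
\sqrt{\lambda/\varepsilon}\;N\le C_*\bigl(\sqrt\lambda\,N+e^{-\kappa\lambda/2}\bigr),
\]
with $C_*$ independent of $\varepsilon$ and $\lambda$.

\emph{Step 4: conclusion.} Fix $\varepsilon$ such that $C_*\sqrt\varepsilon\le\frac12$. Then $N\le2C_*e^{-\kappa\lambda/2}$. Together with \eqref{eq:case1}, this shows that $\norm{Y(\lambda)}=O(e^{-2\kappa'\lambda})$ for some $\kappa'>0$. Let $B$ be a neighbourhood of $x_0$ on which $\chi=1$ and $\psi\ge\mu(x_0)-\kappa'$. Then $\norm{W(\lambda)}_B=O(e^{-(\mu(x_0)+\kappa')\lambda})$. Theorem~\ref{thm:AH}\,a) gives $\mu(x_0)\ge\mu(x_0)+\kappa'$. This is impossible, since $\mu(x_0)=\psi(x_0)$ is finite.
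\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:support}]
Let $K=\supp f$. By \eqref{eq:DG1}, $\mu\ge\frac14\dist(\cdot,K)^2$. Also $\mu=0$ on $K$, because $W(w)\to f$ as $w\to\infty$. For the upper bound we use a standard comparison argument for the eikonal equation. Fix $\eta>0$ and put $\sigma=2\sqrt{\mu+\eta}$.

Let $B(x,R)$ be a relatively compact normal ball, so that $\dist(\cdot,x)$ is smooth on it away from $x$. We claim that
\begin{equation}\label{eq:Lip}
\sigma(x)\le\sigma(y)+(1+\eta)\dist(x,y)\qquad\text{if }\dist(x,y)\le R/2 .
\end{equation}
We may assume that $\sigma(y)<\infty$. Choose a smooth function $\vartheta$ on $[0,R)$ such that $\vartheta(s)=(1+\eta)s$ for $s\le R/2$, $\vartheta'\ge1+\eta$, and $\vartheta(s)\to\infty$ as $s\to R$. The lower semicontinuous function $\sigma+\vartheta(\dist(\cdot,x))$ attains a finite minimum $c_0$ at some $x_0\in B(x,R)$.

Suppose that $x_0\ne x$. Then $\phi=c_0-\vartheta(\dist(\cdot,x))$ is smooth and positive near $x_0$, and $\phi\le\sigma$ with equality at $x_0$. Thus $\psi=\phi^2/4-\eta$ satisfies the assumptions of Proposition~\ref{prop:touch}. But $|\nabla\psi|^2=(\psi+\eta)|\nabla\phi|^2>\psi$ at $x_0$, a contradiction. Hence $x_0=x$, and \eqref{eq:Lip} follows.

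Now join an arbitrary $x\in\Omega$ to a point of $K$ by a curve of length $\ell$. The radius $R$ can be chosen uniformly along the curve. Repeated use of \eqref{eq:Lip} gives $\sigma(x)\le2\sqrt\eta+(1+\eta)\ell$. It remains to let $\eta\to0$ and $\ell\to\dist(x,K)$.
\end{proof}

\section{Discrete observation: time independent potentials}\label{sec:auto}

In this section $V\in L^\infty(\Omega)$ is real and solutions are defined for all $t\in\RR$. Adding a constant to $V$ changes only the phase of $u$. We may therefore assume that $G=\Delta+V\le0$. Then $u(t)=e^{itG}f$, and $e^{zG}$ is a contraction for $\Re z\ge0$.

Fix a ball $B$ and a number $r>0$ with $\dist(B,\Omega\setminus\omega)\ge r$, and put $\gamma=r^2/4$. We split $u(t)$ into its parts on $\omega$ and on $\Omega\setminus\omega$. To the second part we apply \eqref{eq:DG1}, and then Theorem~\ref{thm:AH}\,a) in the variable $w=1/(z-it)$, as in \cite{CS}. This gives
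\begin{equation}\label{eq:hole}
\norm{e^{zG}f}_B\le\norm{u(t)}_\omega+\exp\Bigl(-\gamma\Re\frac1{z-it}\Bigr)\norm f\qquad(z\in\Pi_0,\ t\in\RR).
\end{equation}
In other words, each instant at which $u$ vanishes on $\omega$ contributes a singular inner factor of mass at least $\gamma$.

\begin{theorem}\label{thm:muntz}
Let $(t_j)$ be a finite or infinite sequence of distinct real numbers.
\begin{enumerate}
\item[a)] If $\sum_j(1+t_j^2)^{-1}=\infty$ and $u(t_j)=0$ on $\omega$ for all $j$, then $u=0$.
\item[b)] Let $\Omega=\RR^d$ and $V=0$. If $r_j>0$ and $\sum_jr_j^2(1+t_j^2)^{-1}<\infty$, then there is a non-zero solution such that $u(t_j)=0$ on $B(0,r_j)$ for all $j$.
\end{enumerate}
In particular, the condition in a) is necessary and sufficient for the free equation on $\RR^d$ when $\omega$ is bounded.
\end{theorem}

\begin{proof}
a) By \eqref{eq:hole}, the $L^2(B)$ valued function $\exp\bigl(\gamma\sum_{j\le n}(z-it_j)^{-1}\bigr)e^{zG}f$ is bounded on $\Pi_0$. On the imaginary axis its norm is at most $\norm f$, except at finitely many points. The maximum principle gives
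\[
\norm{e^{zG}f}_B\le\exp\Bigl(-\gamma\sum_{j\le n}\frac{\Re z}{|z-it_j|^2}\Bigr)\norm f .
\]
Letting $n\to\infty$, we see that $e^{zG}f=0$ on $B$ for all $z\in\Pi_0$. By Theorem~\ref{thm:support} this forces $f=0$.

b) Suppose first that $d\ge2$. The function
\[
\Phi(z)=(1+z)^{-d-2}\exp\Bigl(-\sum_j\frac{r_j^2}4\Bigl(\frac1{z-it_j}-\frac{it_j}{1+t_j^2}\Bigr)\Bigr)
\]
is holomorphic on $\Pi_0$. It satisfies $|\Phi(z)|\le|1+z|^{-d-2}$, and $|\Phi(it_j+h)|\le e^{-r_j^2/(4h)}$ for $h>0$. By the Paley--Wiener theorem, $\Phi(z)=\int_0^\infty e^{-zs}\varphi(s)\,ds$ with $0\ne\varphi\in L^2(0,\infty)$. Inversion along the line $\Re z=1/s$ gives $|\varphi(s)|\le Cs^{d+1}$.

Define $f$ by $\hat f(\xi)=|\xi|^{2-d}\varphi(|\xi|^2)$. Then $\norm f^2$ is a multiple of $\int_0^\infty s^{1-d/2}|\varphi(s)|^2ds$, which is finite. Moreover $(e^{z\Delta}f)(0)$ is a constant multiple of $\Phi(z)$. Taking $z=it_j+1/w$ and using the heat kernel, we obtain
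\[
\int_{\RR^d}e^{-w|x|^2/4}\,u(t_j,x)\,dx=O(e^{-r_j^2w/4})\qquad(w\to+\infty).
\]
Since $u(t_j)$ is radial, the left hand side is a Laplace transform in the variable $|x|^2/4$. It is bounded on $\Pi_1$. Theorem~\ref{thm:AH}\,a) and the Paley--Wiener theorem show that $u(t_j)=0$ on $B(0,r_j)$.

For $d=1$ we take $x\,v(t,|x|)$, where $v$ is the radial profile of the solution constructed for $d=3$.
\end{proof}

Next we show how many instants are needed at a given frequency.

\begin{theorem}\label{thm:quant}
Let $\Omega\subset\RR^d$ be a bounded smooth domain. There is a constant $C_0\ge2$, depending only on $\Omega$, $B$, $r$ and $V$, with the following property. Let $0\ne f\in H^1_0(\Omega)$ and $\Lambda=\norm f_{H^1}/\norm f$. If $N\ge C_0\Lambda$ and $t_1,\dots,t_N\in[0,1]$ have mutual distances at least $\delta>0$, then
\begin{equation}\label{eq:quant}
\norm f\le e^{r^2/\delta}\max_{1\le j\le N}\norm{u(t_j)}_\omega .
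\end{equation}
\end{theorem}

\begin{proof}
Let $\norm f=1$ and $R=4/\delta$, so that $r^2/\delta=\gamma R$. Suppose that \eqref{eq:quant} fails. By \eqref{eq:hole}, $\norm{e^{zG}f}_B\le2e^{-\gamma R}$ on the discs $D_j=\{\Re(z-it_j)^{-1}\ge R\}$. These discs are disjoint, have diameter $1/R$ and touch the imaginary axis at $it_j$.

Put $S(z)=\sum_j\Re(z-it_j)^{-1}$. On $\partial D_j\setminus\{it_j\}$ we have $\Re z\le1/R$, and $|z-it_l|\ge|t_l-t_j|/2$ for $l\ne j$. Hence
\[
S(z)\le R+\frac8{R\delta^2}\sum_{n\ge1}n^{-2}\le2R
\]
there. The function $\exp\bigl(\frac\gamma2\sum_j(z-it_j)^{-1}\bigr)e^{zG}f$ is bounded on $\Pi_0\setminus\bigcup_jD_j$. The maximum principle on this set gives
\begin{equation}\label{eq:small}
\norm{e^{zG}f}_B\le2e^{-\gamma S(z)/2}\qquad(\Re z>1/R).
\end{equation}

The observability estimate for the heat equation with a bounded potential \cite{FZ} provides a constant $C_1$ such that
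\[
\norm{e^{TG}v}\le e^{C_1/T}\sup_{0\le h\le T}\norm{e^{hG}v}_B\qquad(v\in H,\ 0<T\le1).
\]
Let $M=\max(2,32C_1/\gamma)$ and $T=M/N$. We take $C_0\ge M$, so that $T\le1$. Since $\delta\le2/N$, we have $T>1/R$.

Some interval $[s,s+T]$ contains at least $NT/2$ of the instants. For $T\le h\le2T$, each of them contributes at least $1/(4T)$ to $S(is+h)$. Thus $S(is+h)\ge N/8$. We apply the heat estimate to $v=e^{(is+T)G}f$ and use \eqref{eq:small}:
\[
\norm{e^{2TG}f}\le2e^{C_1N/M-\gamma N/16}\le2e^{-\gamma N/32}.
\]
On the other hand, Jensen's inequality for the spectral measure of $f$ gives $\norm{e^{2TG}f}\ge e^{-C_2T\Lambda^2}$, where $C_2$ depends only on $V$. Hence $\gamma N/32\le\log2+C_2M\Lambda^2/N$. As $\Lambda\ge1$, this is impossible when $C_0$ is large.
\end{proof}

\begin{remark}
For equally spaced instants and $N$ of order $\Lambda$, the constant in \eqref{eq:quant} is $e^{C\Lambda}$. Estimates of this exponential type, with observation on a whole time interval, are due to Laurent and L\'eautaud \cite{LL}. The order of $N$ in Theorem~\ref{thm:quant} cannot be lowered. Indeed, let $\Omega$ be a disc and $\overline\omega\subset\Omega$. The whispering gallery eigenfunctions of $\Delta$ satisfy $\norm f_\omega\le e^{-c\Lambda}\norm f$, so \eqref{eq:quant} with $\delta=1/N$ requires $r^2N\ge c\Lambda$.
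\end{remark}

\section{Discrete observation: potentials of Gevrey class $2$}\label{sec:main}

We come to the main result. The solution no longer has a holomorphic extension in time, so the argument of Theorem~\ref{thm:muntz} is not available. We allow a source term, which will let us localize.

\begin{theorem}\label{thm:main}
Let $V$ be bounded and Gevrey $2$ at $t_*\in[0,\tau]$. Let $k\in L^1(0,\tau;H)$ vanish outside a fixed closed set $\Sigma\subset\Omega$, and let $u\in C([0,\tau];H)$ be a mild solution of
\[
u'=i\Delta u+iVu+k .
\]
Suppose that $u(t_j)=0$ on $\omega$ for a sequence $t_j\to t_*$ with $t_j\ne t_*$. Then
\begin{equation}\label{eq:main}
\dist(x,\supp u(t_*))\ge\dist(x,\Sigma)\qquad\text{for all }x\in\omega .
\end{equation}
In particular, if $k=0$ then $u=0$.
\end{theorem}

\begin{proof}
The last assertion is the case $\Sigma=\emptyset$. To prove \eqref{eq:main}, we pass to a subsequence and replace $u$ by $u(t_*+\cdot)$ or by $\overline{u(t_*-\cdot)}$. In this way we may assume that $t_*=0$ and $t_j>0$. Put $f=u(0)$ and $K=\supp f$. By continuity, $f=0$ on $\omega$.

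Suppose that \eqref{eq:main} fails at some $x\in\omega$. Then $f\ne0$, and a small ball $B$ around $x$ satisfies
\[
r:=\dist(B,\Omega\setminus\omega)>0,\qquad \ell:=\dist(B,K)<\dist(B,\Sigma).
\]
With $L$ as in \eqref{eq:G}, fix $0<c\le1/(4L)$ such that
\[
\alpha:=\tfrac14\ell^2+c\le\tfrac14\dist(B,\Sigma)^2 .
\]
Below, $C$ denotes constants which do not depend on $j$.

\emph{Step 1: two holomorphic potentials.} We use the truncated Laplace transform from the proof of the Borel--Ritt theorem, see \cite{Ba}. Put $q_l=(-i)^lV_l$ and
\[
\beta(y)=\sum_{l\ge0}q_{l+1}\frac{y^l}{l!},\qquad q(z)=q_0+\int_0^ce^{-y/z}\beta(y)\,dy .
\]
Since $\norm{q_l}_\infty\le CL^ll!$, the function $\beta$ is holomorphic for $|y|<1/L$ and bounded for $|y|\le2c$. Therefore $q$ is a bounded holomorphic potential, and $\norm{\beta^{(l)}(y)}_\infty\le C\,l!\,c^{-l}$ on $[0,c]$, with $C$ independent of $l$.

Let $t=t_j$ with $j$ large, and put
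\[
n=\Bigl\lfloor\frac c{2et}\Bigr\rfloor\ge1,\qquad p(z)=\sum_{l\le n}q_lz^l .
\]
The polynomial $p$ depends on $j$, but $q$ does not. Note that $e^{-n}\le Ce^{-c/(6t)}$, and that
\begin{equation}\label{eq:fact}
l!\,(|z|/c)^l\le e^{-l}\qquad\text{for }l\le n,\ |z|\le2t .
\end{equation}
Hence $\norm{p(z)}_\infty\le C$ for $|z|\le2t$. Since $L(n+1)t\le1/e$, condition \eqref{eq:G} gives
\begin{equation}\label{eq:Vp}
\norm{V(s)-p(is)}_\infty\le Ce^{-c/(6t)}\qquad\text{for almost all }s\in[0,t].
\end{equation}
Integrating by parts $n$ times, we find
\[
q(z)=p(z)-e^{-c/z}\sum_{l<n}\beta^{(l)}(c)z^{l+1}+z^n\int_0^ce^{-y/z}\beta^{(n)}(y)\,dy .
\]
By \eqref{eq:fact}, it follows that
\begin{equation}\label{eq:qp}
\norm{q(z)-p(z)}_\infty\le C\bigl(e^{-c\Re\frac1z}+e^{-c/(6t)}\bigr)\qquad(z\in\Pi_0,\ |z|\le2t).
\end{equation}

\emph{Step 2: additional decay near $it_j$.} Fix $\varepsilon\in(0,1]$, independent of $j$, such that
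\[
\alpha\varepsilon\le\min\Bigl(\frac c6,\frac{r^2}{4\varepsilon}\Bigr).
\]
Let $z$ belong to the segment $I_j=\{t(i+h):\varepsilon/2\le h\le\varepsilon\}$. Then $|z|\le2t$ and $\Re\frac1z\le\varepsilon/t$. Therefore
\begin{equation}\label{eq:negl}
e^{-c/(6t)}\le e^{-\alpha\Re\frac1z},\qquad e^{-r^2/(4\varepsilon t)}\le e^{-\alpha\Re\frac1z}.
\end{equation}

For real $s$ write $T(z,is)=T_{p(is+\cdot)}(z-is)$. By Lemma~\ref{lem:evol}, the operators $T(is',is)$ form the evolution family of \eqref{eq:S} for the potential $s\mapsto p(is)$. Uniqueness along the horizontal segment from $it$ to $z$ gives $T(z,it)T(it,is)=T(z,is)$. We write Duhamel's formula for $u(t)$ with respect to this family and apply $T(z,it)$. The result is
\[
T_p(z)f=T(z,it)u(t)-\int_0^tT(z,is)k(s)\,ds-i\int_0^tT(z,is)\bigl(V(s)-p(is)\bigr)u(s)\,ds .
\]
We estimate the three terms in $L^2(B)$ by \eqref{eq:DG1}. All the segments involved lie in the disc $\{|z|\le2t\}$, where $p$ is bounded uniformly in $j$.
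\begin{itemize}
\item Since $u(t)=0$ on $\omega$ and $0<z-it\le\varepsilon t$, the first term is at most $Ce^{-r^2/(4\varepsilon t)}$.
\item We have $\dist(B,\Sigma)\ge2\sqrt\alpha$, and $\Re\frac1{z-is}\ge\Re\frac1z$ for $0\le s\le t$. So the second term is at most $Ce^{-\alpha\Re\frac1z}$.
\item By \eqref{eq:Vp}, the third term is at most $Ce^{-c/(6t)}$.
\end{itemize}
In view of \eqref{eq:negl}, we obtain $\norm{T_p(z)f}_B\le Ce^{-\alpha\Re\frac1z}$.

By \eqref{eq:qp} and \eqref{eq:negl}, the potentials $q$ and $p$ differ by at most $Ce^{-c\Re\frac1z}$ on the whole segment $(0,z]$. Hence \eqref{eq:DG2} gives
\[
\norm{T_q(z)f-T_p(z)f}_B\le Ce^{-c\Re\frac1z}\,e^{-\frac{\ell^2}4\Re\frac1z}=Ce^{-\alpha\Re\frac1z}.
\]
With $W(w)=T_q(1/w)f$, we have proved that
\begin{equation}\label{eq:arcs}
\norm{W(w)}_B\le Ce^{-\alpha\Re w}\qquad\text{whenever }1/w\in I_j\text{ and $j$ is large}.
\end{equation}

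\emph{Step 3: from a sequence of arcs to the half-plane.} The arcs $\{w:1/w\in I_j\}$ are the dilates, by the factors $1/t_j\to\infty$, of one fixed arc. On that arc $\arg w$ covers a compact interval $J\subset(-\frac\pi2,0)$ of positive length. If $\theta$ is an interior point of $J$, then the ray $\{1+Re^{i\theta}:R>0\}$ meets the $j$-th arc for all large $j$.

Let $\varphi\in L^2(B)$ be a unit vector such that $F(w)=\langle W(w),\varphi\rangle$ is not identically zero. We apply Theorem~\ref{thm:AH}\,b) to $F$ on $\Pi_1$, and choose $\theta$ in the interior of $J$ for which the limit formula holds. Then \eqref{eq:arcs} implies $\alpha_0\ge\alpha$. Taking the supremum over $\varphi$, we get
\[
\norm{W(w)}_B\le e^{-\alpha(\Re w-1)}\sup_{\Pi_1}\norm W\qquad(w\in\Pi_1).
\]
Thus $\mu\ge\alpha$ on $B$. By Theorem~\ref{thm:support}, $\dist(y,K)^2\ge4\alpha=\ell^2+4c$ for every $y\in B$. This contradicts the definition of $\ell$.
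\end{proof}

\begin{corollary}\label{cor:main}
Let $V$ be of Gevrey class $2$ and let $u\ne0$ solve \eqref{eq:S}. For each non-empty open set $\omega$, there are only finitely many $t\in[0,\tau]$ such that $u(t)=0$ on $\omega$. Consequently $\supp u(t)=\Omega$ for all but countably many $t$.
\end{corollary}

\begin{proof}
An infinite subset of $[0,\tau]$ has an accumulation point, so Theorem~\ref{thm:main} gives the first assertion. For the second, let $\omega$ run through a countable basis of the topology of $\Omega$.
\end{proof}

The next statement requires no boundary condition.

\begin{corollary}\label{cor:local}
Let $V$ be of Gevrey class $2$ and let $u\in C([0,\tau];L^2_{\rm loc}(\Omega))\cap L^2(0,\tau;H^1_{\rm loc}(\Omega))$ satisfy $\partial_tu=i\Delta u+iVu$ in the sense of distributions. Let $E\subset[0,\tau]$ have no isolated points. If $u(t)=0$ on $\omega$ for all $t\in E$, then $u(t)=0$ on $\Omega$ for all $t\in E$.
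\end{corollary}

\begin{proof}
Let $O\supset\omega$ be the largest open set on which all $u(t)$, $t\in E$, vanish. Since $\Omega$ is connected, it suffices to show that $O$ is closed. Let $x_1\in\overline O$. Choose $\rho>0$ and $\chi\in C_c^\infty(\Omega)$ with $\chi=1$ on $B(x_1,3\rho)$. Then $\chi u$ is a mild solution with source $k=-i[\Delta,\chi]u$, and $k$ vanishes on this ball. Take $x\in O\cap B(x_1,\rho)$. By \eqref{eq:main}, $\chi u(t_*)=0$ on $B(x,2\rho)\supset B(x_1,\rho)$ for every $t_*\in E$. Hence $x_1\in O$.
\end{proof}

\begin{remark}\label{rem:sharp}
\begin{enumerate}
\item Theorem~\ref{thm:muntz}\,b) shows that both conclusions of Corollary~\ref{cor:main} are optimal, already for $V=0$ on $\RR^d$. A non-zero solution can vanish on a given ball at any prescribed finite set of instants. It can also fail to have full support at any prescribed countable set of instants.
\item Let $\Omega\subset\RR^2$ be a bounded smooth domain and let $\omega$ be a disc with $\overline\omega\subset\Omega$. By \cite[Theorem 1.2]{FLL2}, for every $s>2$ there are a complex potential of Gevrey class $s$ and a non-zero solution which vanishes on $\omega$ at all times. In this setting, \eqref{eq:intro} therefore holds for all potentials of Gevrey class $s$ if and only if $s\le2$.
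\item When $E$ is an interval, Corollary~\ref{cor:local} is contained in \cite[Theorem 1.5]{FLL1}, which is proved by Carleman estimates. That theorem also allows Lipschitz metrics and first order terms, which we do not treat.
\end{enumerate}
\end{remark}

\section{Applications to observability and controllability with time dependent potentials}

In this section $V$ is of Gevrey class $2$, of any size, and $\tau>0$ is arbitrary. We denote the evolution family of \eqref{eq:S} by $U(t,s)$. All observations and controls act in the interior of $\Omega$.

\medskip
\noindent\underline{Moving sensors.} Let $C(t)=\one_{\omega(t)}$, where the sets $\omega(t)$ are open and are non-empty for uncountably many $t$. No regularity of the motion is assumed, and no lower bound on the size of $\omega(t)$. By Corollary~\ref{cor:main}, the family $(C(t)u(t))_{t}$ determines $u$. In the terminology of \cite{HHO}, every measurable family of non-empty open sets gives an approximately averaged observable system.

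\medskip
\noindent\underline{Impulse controls.} Suppose that a solution of \eqref{eq:S} with initial state $y_0$ receives the jumps $\one_\omega v_j$ at the instants $t_1,\dots,t_N$. Its final state is
\[
y(\tau)=U(\tau,0)y_0+\sum_{j=1}^NU(\tau,t_j)\one_\omega v_j .
\]

\begin{corollary}
Let $E\subset[0,\tau]$ be infinite. For all $y_0,y_1\in H$ and $\varepsilon>0$, there are finitely many instants $t_j\in E$ and controls $v_j\in H$ such that $\norm{y(\tau)-y_1}<\varepsilon$.
\end{corollary}

\begin{proof}
Let $\varphi$ be orthogonal to all vectors $U(\tau,t)\one_\omega v$ with $t\in E$ and $v\in H$. The function $u(t)=U(\tau,t)^*\varphi$ solves \eqref{eq:S} with potential $\overline V$, and it vanishes on $\omega$ for $t\in E$. By Corollary~\ref{cor:main}, $\varphi=u(\tau)=0$. Hence these vectors span a dense subspace of $H$.
\end{proof}

\medskip
\noindent\underline{The Hautus test and intermittent observation.} Consider the following condition on $\omega$. There is $m>0$ such that, for every $M>0$, there is $\xi_M>0$ with
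\begin{equation}\label{eq:H}\tag{H}
\norm v^2\le m^2\norm v_\omega^2+M^2\norm{(\xi-\Delta)v}^2\qquad(v\in\DOM,\ \xi\in\RR,\ |\xi|\ge\xi_M).
\end{equation}
It is known to hold on bounded smooth domains and on compact manifolds under the geometric control condition of \cite{BLR}, see \cite{BZw,Mi}.

\begin{theorem}\label{thm:hautus}
Suppose that $\Delta$ has compact resolvent and that \eqref{eq:H} holds. Let $V$ be of Gevrey class $2$ and let $E\subset[0,\tau]$ have positive measure. Then there is $\kappa>0$ such that
\[
\int_E\norm{U(t,0)f}_\omega^2\,dt\ge\kappa\norm f^2\qquad\text{for all }f\in H .
\]
\end{theorem}

For $V=0$, observability from measurable sets of times was deduced from resolvent bounds by Burq and Zhu \cite{BZ2}. We treat the high frequencies in their way, with the Fourier transform argument of \cite{BZw,Mi,HHO}, and we use the compactness--uniqueness scheme of \cite{BLR}. The new ingredient is Corollary~\ref{cor:main}.

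\begin{proof}
Suppose that there are solutions $u_n$ with $\norm{u_n(0)}=1$ and $\int_E\norm{u_n}_\omega^2\,dt\to0$. After passing to a subsequence, $u_n(t)\rightharpoonup u(t)$ for every $t$, where $u$ is a solution. We may also assume that $\norm{u_n(\cdot)}_\omega^2$ has a weak$^*$ limit $\zeta$ in $L^\infty(0,\tau)$. Then $\int_E\zeta\,dt=0$, and $u(t)=0$ on $\omega$ for almost every $t\in E$. By Corollary~\ref{cor:main}, $u=0$.

Let $\varphi\in C_c^\infty(0,\tau)$ be real, and put $y_n=\varphi u_n$ and $k_n=(\varphi'+iV\varphi)u_n$. Their Fourier transforms in time satisfy $\widehat y_n(\xi)\in\DOM$ and $i(\xi-\Delta)\widehat y_n(\xi)=\widehat k_n(\xi)$. For $|\xi|\le\xi_M$, the vectors $\widehat y_n(\xi)$ are uniformly bounded in $\DOM$ and tend weakly to zero. By compactness they tend to zero in $H$. For $|\xi|\ge\xi_M$ we apply \eqref{eq:H} to $\widehat y_n(\xi)$.

We have $\norm{u_n(t)}\ge c:=e^{-\tau\norm V_\infty}$. Plancherel's theorem and the limit $n\to\infty$ therefore give
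\[
c^2\int_0^\tau\varphi^2\,dt\le m^2\int_0^\tau\varphi^2\zeta\,dt+M^2\sup_n\norm{k_n}_{L^2(0,\tau;H)}^2 .
\]
Let $M\to0$. Since $\varphi$ is arbitrary, $\zeta\ge c^2/m^2$ almost everywhere. This contradicts $\int_E\zeta\,dt=0$.
\end{proof}

The Gevrey index is optimal here as well, because the observation sets in the examples of \cite{FLL2} can be chosen to satisfy the geometric control condition, see Corollary 1.6 there.

\end{document}
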